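# Optimal Aggregation of Dependent Weak Supervision Sources From Pairwise Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well weak labelers can be aggregated when all that is known is their error rates and bounds on their pairwise dependence. We define a committee potential $\Phi$ for dependent labelers by a semidefinite program. If the error rates lie in $[\epsilon,1-\epsilon]$, the best worst-case error over all aggregation rules is $\Theta_\epsilon(1/(1+\Phi))$, for every number of labelers and every pattern of dependence. A weighted vote computed in polynomial time attains this order. As $\Phi$ grows, its approximation ratio tends to at most $\epsilon(1-\epsilon)/I(\epsilon)^2$, where $I$ is the Gaussian isoperimetric function. This constant is below 3 for $\epsilon\ge 0.1$ and approaches $\pi/2$ for weak labelers. It is also the exact limit of efficient computation: by the Unique Games Theorem, approximating the optimal error within any smaller constant is NP-hard. For accurate labelers with correlated errors, we show that the majority vote along a shortest odd cycle is within $O(\log n)$ of the best rule on $n$ labelers, however small the error rates are.

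## 1 INTRODUCTION

Labeled data is often the most expensive part of a learning system. *Weak supervision* (Ratner et al., 2016) replaces most of it with the votes of cheap, imperfect classifiers, called *labelers*. The quality of the resulting training set depends on how the votes are combined.

When the labelers err independently, this problem is solved. The best rule is a weighted majority vote with explicit weights (Nitzan and Paroush, 1982), and its error is governed by a single number, the *committee potential* (Berend and Kontorovich, 2015). Labelers built from related data, however, tend to fail together.

Mazzetto et al. (2021) proposed to drop independence and to use the labelers' error rates together with their pairwise disagreements, which can be estimated without labels. They bound the worst-case error of the majority vote of $k$ labelers by a linear program with $2^k$ variables, and they search greedily for a good subset. This certifies the vote that is selected. It does not say how far that vote is from the best rule, or whether a nearly optimal rule can be found efficiently.

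For example, suppose that a thousand detectors each have error rate 30%. Some pairs were trained on unrelated data and have uncorrelated errors. For other pairs we have an upper bound on the correlation, and for the rest we know nothing. We would like to know how many independent detectors this collection is worth, and which of the $2^{2^{1000}}$ ways of combining the votes to use. We answer both questions up to a constant factor, and we find the best constant that an efficient method can have.

**Contributions.**

Our key observation is that knowledge about dependence usually takes the form of a *bound*: it says that labelers are at most so dependent. For knowledge of this kind, an adversary who must produce binary votes is almost as strong as one who may produce real numbers. The real-valued game is a least squares problem.

1. We define a committee potential $\Phi$ for any convex family of bounds on pairwise dependence. A weighted vote obtained from a semidefinite program has worst-case error at most $U=1/(2(1+\Phi))$. We prove that no rule has worst-case error below $\epsilon U/3$ (Section 4.1).

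2. We sharpen this lower bound to $(1-O_\epsilon(U))\,U/\kappa(\epsilon)$, where $\kappa(\epsilon)=\epsilon(1-\epsilon)/I(\epsilon)^2$ (Section 4.1).

3. We prove that $\kappa(\epsilon)$ cannot be improved for this program, and that it is NP-hard to improve it by any other method (Section 4.2).

4. For accurate labelers with correlated errors, we give approximation ratios that do not depend on $\epsilon$. In particular, we select in time $O(n^3)$ a subset whose plain majority vote is within $O(\log n)$ of every rule (Section 4.3).

5. As an example, we show that the optimal error under a dependency graph $G$ is of order $1/\vartheta(G)$, where $\vartheta$ is the Lovász number (Section 5).

## 2 RELATED WORK

Most work on label aggregation follows Dawid and Skene (1979) in assuming a generative model. We discuss the approaches that do not.

Second-moment bounds on the error of a vote appear in jury theorems (Ladha, 1992) and in ensemble learning. They include the C-bound (Lacasse et al., 2007; Germain et al., 2015), the tandem bound (Masegosa et al., 2020), and their common refinement (Wu et al., 2021). Our upper bound is a robust version of the C-bound. That bound is known to be tight given only the mean and variance of the margin of one vote. This leaves open whether the full matrix of disagreements, or a different rule, allows a much better guarantee. Our lower bounds address that question.

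Minimax classification from low-order moments was studied for real-valued features by Lanckriet et al. (2002). For discrete features, Eban et al. (2014) obtain a factor 2 approximation when the known marginals form a tree. Razaviyayn et al. (2015) is the closest work to ours. They show that a randomized least squares rule has error at most half its squared loss, which is the inequality behind our Proposition 1. They obtain a factor 2 approximation under a separability condition, namely that some consistent distribution has an additive regression function. We need neither a tree nor separability. We use instead that the constraints are bounds on dependence.

Balsubramani and Freund (2015) solve the minimax problem when the joint distribution of all the votes is available; see also An and Dasgupta (2024). That is more information than we assume, and it can give a better guarantee for that particular distribution. Our guarantees, and our claims of optimality, concern all distributions that satisfy the pairwise bounds.

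Our techniques come from approximation algorithms. We use Gaussian rounding (Goemans and Williamson, 1995), for which the constant $\pi/2$ appears in Nesterov (1998). Correcting a covariance matrix by an entrywise power series before rounding is an idea of Krivine (1979). Here the rounding must control every covariance of biased bits at once, and must reproduce zeros exactly. Our gap instance adapts the sphere graphs of Feige and Schechtman (2002), and our reduction adapts the Max-Cut test of Khot et al. (2007). Section 4.3 uses the algorithm of Agarwal et al. (2005) and the exponential shifts of Miller et al. (2013).

## 3 PRELIMINARIES

**Problem definition:** Let $y\in\{\pm1\}$ be the label of a random point, and let $\vec\ell=(\ell_1,\dots,\ell_n)\in\{\pm1\}^n$ be the votes of the labelers on it. Let $\epsilon_i=\mathbb P(\ell_i\ne y)$ and $\mathrm D_{ij}=\mathbb P(\ell_i\ne\ell_j)$. The variable $z_i=y\ell_i$ records whether labeler $i$ is correct. We write
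$$b_i=\mathbb E z_i=1-2\epsilon_i,\qquad C_{ij}=\mathbb E z_iz_j=1-2\mathrm D_{ij},\qquad \Sigma=C-bb^\top,\qquad \sigma_i^2=1-b_i^2 .$$

A *profile* is a pair $(b,C)$ with entries in $[-1,1]$, where $C$ is symmetric with unit diagonal. It need not come from a distribution. For a set $\mathcal K$ of profiles, let $\mathcal S(\mathcal K)$ be the set of joint distributions of $(y,\vec\ell)$ whose profile lies in $\mathcal K$. We study the minimax error
$$V(\mathcal K)=\min_f\ \max_{S\in\mathcal S(\mathcal K)}\ \mathbb P_S\big(f(\vec\ell)\ne y\big),\tag{1}$$
where $f$ ranges over all randomized maps from $\{\pm1\}^n$ to $\{\pm1\}$.

**Bounds on dependence:** A profile $(b,C')$ is *less dependent* than $(b,C)$ if for every $i\ne j$ we have $\Sigma'_{ij}=r_{ij}\Sigma_{ij}$ with $r_{ij}\in[0,1]$. In words, each disagreement has moved toward the value it would have under independence.

Fix $\epsilon\in(0,1/2]$. A *dependence bound* is a nonempty compact convex set $\mathcal K$ of profiles, with all error rates in $[\epsilon,1-\epsilon]$, that is closed under passing to less dependent profiles. There are three main examples.

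- *Intervals.* Each $b_i$ and each $C_{ij}$ lies in a given interval, and the interval for $C_{ij}$ contains all allowed products $b_ib_j$. To obtain such intervals, estimate $b$ from labeled data and $C$ from unlabeled data, and then extend each confidence interval for $C_{ij}$ to include these products.
- *Dependency graphs.* The error rates are given, and $\Sigma_{ij}=0$ whenever $i\neq j$ are not adjacent in a given graph.
- *Budgets.* The error rates are given, and a weighted average of the positive parts $(\Sigma_{ij})_+$ is at most a given number.

We write $J$ for the all-ones matrix and $\circ$ for the entrywise product. Let $\varphi$ be the density of a standard Gaussian $g$, and let $I(\epsilon)=\varphi(\tau)$ where $\mathbb P(g>\tau)=\epsilon$. Define
$$\kappa(\epsilon)=\frac{\epsilon(1-\epsilon)}{I(\epsilon)^2}.$$
Thus $\kappa(1/2)=\pi/2$, $\kappa(0.3)\approx1.74$, and $\kappa(0.1)\approx2.92$.

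## 4 METHODS

### 4.1 A Committee Potential for Dependent Labelers

Let $\mathcal K$ be a dependence bound, and let $\mathcal K^+$ consist of its profiles with $\Sigma\succeq0$. This set is compact, and it is convex by the Schur complement formula. It contains the profile of every distribution in $\mathcal S(\mathcal K)$. Define
$$\Phi(b,C)=\inf\{t\ge0: t\Sigma\succeq bb^\top\},\qquad \Phi=\min_{(b,C)\in\mathcal K^+}\Phi(b,C),\qquad U=\frac1{2(1+\Phi)}.$$
If $\Sigma$ is invertible, then $\Phi(b,C)=b^\top\Sigma^{-1}b$. For uncorrelated errors this is $\sum_i b_i^2/(1-b_i^2)$, which agrees to leading order with the potential of Berend and Kontorovich (2015) when the labelers are weak.

We choose the weights by robust least squares:
$$\min_{w\in\mathbb R^n}\ \max_{(b,C)\in\mathcal K^+}\ \big(1-2\,w\cdot b+w^\top Cw\big).\tag{2}$$
Let $f_w$ be the rule that outputs $+1$ with probability $\frac12+w\cdot\vec\ell$, clipped to $[0,1]$.

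**Proposition 1.** *The value of (2) is $2U$, and it is attained at some $w$ with $\|w\|_2^2\le1/(2\epsilon)$. On every distribution in $\mathcal S(\mathcal K)$, the rule $f_w$ has error at most $U$, and the weighted majority vote $\mathrm{sign}(w\cdot\vec\ell)$ has error at most $2U$.*

*Proof.* In the appendix. □

Suppose that $\mathcal K$ is given by linear inequalities, possibly with auxiliary variables, as in the three examples. Then (2) is a semidefinite program over bounded sets, and it can be solved to any prescribed accuracy in polynomial time.

The program ignores the fact that votes are binary, and it considers only linear rules. Our main result is that these two simplifications together cost only a constant factor.

**Theorem 1.** *For every $n$ and every dependence bound $\mathcal K$ with error rates in $[\epsilon,1-\epsilon]$:*

*(a)* $\ \dfrac{\epsilon}{3}\,U\le V(\mathcal K)\le U$.

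*(b)* $\ V(\mathcal K)\ge(1-c_\epsilon U)\,\dfrac{U}{\kappa(\epsilon)}$, *where $c_\epsilon$ depends only on $\epsilon$.*

*Proof.* In the appendix. □

The lower bounds hide an event on which the votes are useless. Given a random vector $z'\in\{\pm1\}^n$, define its *$p$-mixture* as follows. With probability $p$ let $z$ be uniform on $\{\pm1\}^n$, and otherwise let $z=z'$. Draw $y$ uniformly and independently, and set $\vec\ell=yz$. On the first event $\vec\ell$ is independent of $y$, so every rule has error at least $p/2$.

**Proposition 2.** *Let $(b,C)\in\mathcal K$, $p\in(0,1)$, and $\mu=b/(1-p)$. Suppose that $z'\in\{\pm1\}^n$ has mean $\mu$ and, for all $i\ne j$,*
$$\mathrm{Cov}(z_i',z_j')=r_{ij}\Sigma_{ij}-p\mu_i\mu_j\quad\text{with } r_{ij}\in[0,1].\tag{3}$$
*Then the $p$-mixture of $z'$ lies in $\mathcal S(\mathcal K)$, and so $V(\mathcal K)\ge p/2$.*

*Proof.* The mixture has mean $b$. For $i\neq j$ we have $\mathbb Ez_iz_j=(1-p)\mathbb Ez_i'z_j'=(1-p)r_{ij}\Sigma_{ij}+b_ib_j$. Its profile is therefore less dependent than $(b,C)$. □

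The hidden event correlates every pair of labelers, and (3) says that the rest of the distribution cancels this effect. Where $\Sigma_{ij}=0$, the cancellation must be exact. At the least favorable profile we have $\Sigma\succeq2U\,bb^\top$, which is what makes such a cancellation possible for real variables. Passing to bits costs the factor $\kappa(\epsilon)$, because the linear part of a Gaussian thresholded at probability $\epsilon$ carries a share $1/\kappa(\epsilon)$ of its variance.

Two small examples show the limits of the theorem.

- Closure under less dependence is needed. Three labelers with error rate $1/4$ that never err on the same point have $V=0$, while the formula gives $U=1/8$.
- The order $\epsilon$ in part (a) is needed. Three labelers with error rate $\epsilon$ and uncorrelated errors have $V\le3\epsilon^2$ and $U\ge\epsilon/3$.

### 4.2 Optimality of the Constant

Theorem 1 shows that (2) has approximation ratio at most $\kappa(\epsilon)+o(1)$ as the achievable error tends to zero. Neither a better analysis nor a better efficient algorithm can improve this.

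**Theorem 2.** *Fix a rational $\epsilon\in(0,1/2)$, a number $1\le\kappa'<\kappa(\epsilon)$, and $U_0>0$.*

*(a) There is a dependence bound with $U\le U_0$ and $V<U/\kappa'$. It states only that all error rates equal $\epsilon$ and that $\Sigma_{ij}\le0$ for certain pairs.*

*(b) It is NP-hard to approximate $V(\mathcal K)$ within a factor $\kappa'$. This holds even when all error rates equal $\epsilon$, the set $\mathcal K$ is given by a single budget, and $U\le U_0$.*

*Proof.* In the appendix. □

Unless P = NP, no polynomial-time method can therefore always report a valid performance guarantee within a factor $\kappa'$ of the best one, whatever kind of rule it uses.

Part (b) uses the Unique Games Conjecture of Khot (2002), proved in a recent preprint (OpenAI, 2026). No other result in this paper depends on it.

### 4.3 Accurate Labelers and Odd Cycles

The constant $\kappa(\epsilon)$ diverges as $\epsilon\to0$. The hard instances of Theorem 2 force some pairs of labelers to be essentially uncorrelated. If every pair is allowed some positive correlation, a different method removes the dependence on $\epsilon$.

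Suppose that we know the error rates $\epsilon_i\in(0,1/2]$ and lower bounds $\mathrm D_{ij}\ge d_{ij}$. Equivalently, labelers $i$ and $j$ err together with probability at most
$$t_{ij}=\tfrac12(\epsilon_i+\epsilon_j-d_{ij}),\qquad t_{ii}=\epsilon_i .$$
Let $\mathcal K$ be this set of profiles. Consider the linear program
$$\Lambda=\min_{\beta\ge0}\ \sum_{i\le j}\beta_{ij}t_{ij}\quad\text{subject to}\quad\sum_{i\le j:\ \xi_i=\xi_j}\beta_{ij}\ge1\ \ \text{for all }\xi\in\{\pm1\}^n.\tag{4}$$
A feasible $\beta$ defines a rule. Among the pairs $i\le j$ whose votes agree, pick one with probability proportional to $\beta_{ij}$, and output its vote.

We also view $t_{ij}$ as edge lengths on the complete graph, with a loop of length $\epsilon_i$ at vertex $i$. Let $\Lambda_{\rm odd}$ be the length of a shortest odd cycle, where loops count as odd cycles.

**Theorem 3.** *Assume that $n\geq 2$ and $t_{ij}\ge2\epsilon_i\epsilon_j$ for all $i\ne j$.*

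*(a) $\Lambda/2\le V(\mathcal K)\le\Lambda$.*

*(b) A rule with worst-case error $O(\sqrt{\log n})\,V(\mathcal K)$ can be found in randomized polynomial time.*

*(c) A shortest odd cycle can be found in time $O(n^3)$. The unweighted majority vote of its labelers has worst-case error at most $\Lambda_{\rm odd}\le32\ln(2n)\,V(\mathcal K)$.*

*Proof.* In the appendix. □

The length of a cycle is the sum of its error rates minus half the sum of $d_{ij}$ over its edges. For a triangle, this is the three-labeler formula of Mazzetto et al. (2021, Proposition 5) without its correction term. Part (c) thus replaces their greedy subset search by a shortest path computation, with a guarantee against all rules.

## 5 EXAMPLES

### 5.1 Dependency Graphs

**Proposition 3.** *Suppose that all error rates equal $\epsilon<1/2$, and that labelers not adjacent in a graph $G$ have uncorrelated errors. Then*
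$$\Phi=\frac{(1-2\epsilon)^2}{4\epsilon(1-\epsilon)}\,\vartheta(G),\qquad\text{and so}\qquad V=\Theta_\epsilon\!\left(\frac1{\vartheta(G)}\right).$$

*Proof.* In the appendix. □

Up to a constant, the collection is worth $\vartheta(G)$ pairwise uncorrelated labelers. This can be far more than it contains. Alon (1994) constructed graphs with independence number 2 and $\vartheta(G)=\Theta(n^{1/3})$. For these graphs, no three labelers are known to be pairwise uncorrelated, and yet a weighted vote has error $O(n^{-1/3})$.

### 5.2 Measured Disagreements

The lower bound also applies when the covariances may shrink only slightly. Let $(b,C)$ be the profile of actual labelers, with error rates in $[\epsilon,1-\epsilon]$. For $\delta\in(0,1]$, let $\mathcal K_\delta$ consist of the profiles with the same $b$ and with $\Sigma'_{ij}=r_{ij}\Sigma_{ij}$ for $i\neq j$, where $r_{ij}\in[1-\delta,1]$. The set $\mathcal K_1$ is a dependence bound.

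**Proposition 4.** *For every $\delta\in(0,1]$, the rule $f_w$ computed for $\mathcal K_1$ has worst-case error at most $\frac{3}{\epsilon\delta}V(\mathcal K_\delta)$ over $\mathcal S(\mathcal K_\delta)$.*

*Proof.* Its error is at most $U=U(\mathcal K_1)$. The proof of Theorem 1(a) gives a distribution in $\mathcal S(\mathcal K_1)$ on which every rule has error at least $\epsilon U/3$. Mix this distribution, with weight $\delta$, into the actual one. Both have mean $b$, so the covariances mix linearly and the result lies in $\mathcal S(\mathcal K_\delta)$. Hence $V(\mathcal K_\delta)\ge\delta\epsilon U/3$. □

## 6 CONCLUSION

Under bounds on pairwise dependence, one semidefinite program gives both nearly optimal weights and the order of the optimal error. In the regime of small error, its approximation ratio is the best possible in polynomial time. We do not know whether the hardness in Theorem 2(b) persists for interval constraints alone, or what the best efficient ratio is when $\Phi$ is small.

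## References

Agarwal, A., Charikar, M., Makarychev, K., and Makarychev, Y. (2005). $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*.

Alon, N. (1994). Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics*, 1:R12.

An, S. and Dasgupta, S. (2024). Convergence behavior of an adversarial weak supervision method. In *UAI*.

Balsubramani, A. and Freund, Y. (2015). Optimally combining classifiers using unlabeled data. In *COLT*.

Berend, D. and Kontorovich, A. (2015). A finite sample analysis of the naive Bayes classifier. *Journal of Machine Learning Research*, 16.

Carr, R. and Vempala, S. (2002). Randomized metarounding. *Random Structures & Algorithms*, 20(3).

Dawid, A. P. and Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Journal of the Royal Statistical Society C*, 28(1).

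Eban, E., Mezuman, E., and Globerson, A. (2014). Discrete Chebyshev classifiers. In *ICML*.

Esseen, C.-G. (1958). On mean central limit theorems. *Kungl. Tekniska Högskolans Handlingar*, 121.

Feige, U. and Schechtman, G. (2002). On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 20(3).

Germain, P., Lacasse, A., Laviolette, F., Marchand, M., and Roy, J.-F. (2015). Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *Journal of Machine Learning Research*, 16.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6).

Khot, S. (2002). On the power of unique 2-prover 1-round games. In *STOC*.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1).

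Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31(1).

Lacasse, A., Laviolette, F., Marchand, M., Germain, P., and Usunier, N. (2007). PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *NeurIPS 19*.

Ladha, K. K. (1992). The Condorcet jury theorem, free speech, and correlated votes. *American Journal of Political Science*, 36(3).

Lanckriet, G., El Ghaoui, L., Bhattacharyya, C., and Jordan, M. I. (2002). A robust minimax approach to classification. *Journal of Machine Learning Research*, 3.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1).

Masegosa, A. R., Lorenzen, S. S., Igel, C., and Seldin, Y. (2020). Second order PAC-Bayesian bounds for the weighted majority vote. In *NeurIPS*.

Mazzetto, A., Sam, D., Park, A., Upfal, E., and Bach, S. H. (2021). Semi-supervised aggregation of dependent weak supervision sources with performance guarantees. In *AISTATS*.

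Miller, G. L., Peng, R., and Xu, S. C. (2013). Parallel graph decompositions using random shifts. In *SPAA*.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9.

Nitzan, S. and Paroush, J. (1982). Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 23(2).

OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.

Ratner, A., De Sa, C., Wu, S., Selsam, D., and Ré, C. (2016). Data programming: Creating large training sets, quickly. In *NeurIPS*.

Razaviyayn, M., Farnia, F., and Tse, D. (2015). Discrete Rényi classifiers. In *NeurIPS*.

Wu, Y.-S., Masegosa, A. R., Lorenzen, S. S., Igel, C., and Seldin, Y. (2021). Chebyshev-Cantelli PAC-Bayes-Bennett inequality for the weighted majority vote. In *NeurIPS*.

# Supplementary Materials: Appendix

## 7 MISSING PROOFS

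We use the Schur product theorem throughout: the entrywise product of positive semidefinite matrices is positive semidefinite. It implies that if $A\succeq B\succeq0$, then $A^{\circ k}\succeq B^{\circ k}\succeq0$.

*Proof.* **(Proposition 1)** Put $m=w\cdot z$. Given $(y,\vec\ell)$, the rule $f_w$ errs with probability at most $\max\{0,\frac12-m\}\le\frac12(1-m)^2$. Hence, for every $w$,
$$\mathbb P(f_w(\vec\ell)\ne y)\le\tfrac12\,\mathbb E(1-w\cdot z)^2=\tfrac12\big(1-2w\cdot b+w^\top Cw\big).\tag{5}$$
The weighted majority vote errs only if $m\le0$, and then $(1-m)^2\ge1$. Its error is therefore at most twice the right side of (5).

The objective of (2) equals $(1-w\cdot b)^2+w^\top\Sigma w$. Its minimum over the multiples of a vector $v$ with $v\cdot b\ne0$ is
$$\frac{v^\top\Sigma v}{v^\top\Sigma v+(v\cdot b)^2}.$$
Its infimum over all $w$ is thus $1/(1+\Phi(b,C))$. This infimum is upper semicontinuous in $(b,C)$, so it attains its maximum $2U$ on $\mathcal K^+$. The objective is convex in $w$ and affine in $(b,C)$, and $\mathcal K^+$ is compact and convex. By the minimax theorem, (2) has value $2U$.

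Finally, $\mathcal K^+$ contains a profile with diagonal $\Sigma$, and its diagonal entries are at least $2\epsilon$. So the inner maximum in (2) is at least $2\epsilon\|w\|_2^2$, and it equals 1 at $w=0$. The minimum is therefore attained in the stated ball. □

*Proof.* **(Theorem 1(a))** The upper bound is Proposition 1. For both lower bounds, fix $(b,C)\in\mathcal K^+$ attaining $\Phi$, and put $s=2U\le1$. Then
$$\Sigma\succeq s\,bb^\top.\tag{6}$$
Conditions (3) and (6) are invariant under changing the sign of a coordinate. So we may assume that $b\ge0$, which means $\epsilon\le\epsilon_i\le1/2$.

Let $p=\epsilon s/3$, $\mu=b/(1-p)$, and $\theta_i=1-\mu_i$. We have $p\le\epsilon_i/3\le1/6$, and so $(1-p)\theta_i=2\epsilon_i-p\ge5\epsilon_i/3$. Define
$$A_{ij}=\frac{\pi\epsilon}{6}\cdot\frac{\Sigma_{ij}}{(1-p)^2\theta_i\theta_j},\qquad B_{ij}=\frac\pi2\cdot\frac{p\mu_i\mu_j}{\theta_i\theta_j}.$$
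By (6), $A\succeq B\succeq0$. Since $\Sigma_{ii}\le4\epsilon_i$, we have $A_{ii}\le a_0:=6\pi/25$. Hence $|A_{ij}|\le a_0$ and $0\le B_{ij}\le a_0$. Numerically, $\sinh a_0<5/6$ and $(\sinh a_0)/a_0<1.1$.

Set $K_{ij}=\sinh A_{ij}-\sin B_{ij}$. Then
$$K=\sum_{k\text{ odd}}\frac{A^{\circ k}-(-1)^{(k-1)/2}B^{\circ k}}{k!}\succeq0,$$
and $K_{ii}\le5/6$. Raising the diagonal to 1 gives a centered Gaussian vector $g$ with unit variances and correlations $K_{ij}$.

Using independent coins, let $z_i'=1$ with probability $\mu_i$, and let $z_i'=\mathrm{sign}(g_i)$ otherwise. Then $\mathbb Ez'=\mu$, and for $i\ne j$,
$$\mathrm{Cov}(z_i',z_j')=\theta_i\theta_j\,\frac2\pi\arcsin K_{ij}.$$
Both $K_{ij}$ and $-\sin B_{ij}$ lie in $[-5/6,5/6]$. On this interval the derivative of $\arcsin$ lies in $[1,6/\sqrt{11}]$. Since $1.1\cdot6/\sqrt{11}<2$, the mean value theorem gives $\arcsin K_{ij}=-B_{ij}+m_{ij}A_{ij}$ with $m_{ij}\in[1,2]$. Thus (3) holds with
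$$r_{ij}=\frac{m_{ij}\,\epsilon}{3(1-p)^2}\le\frac13\cdot\frac{36}{25}<1.$$
Proposition 2 gives $V\ge p/2=\epsilon U/3$. □

*Proof.* **(Theorem 1(b))** We first check that $\kappa$ is nonincreasing on $(0,1/2]$. For a standard Gaussian $g$, let $h(t)=\mathbb E[g\mid g>t]$. Then $h'(t)=1-\mathrm{Var}(g\mid g>t)\le1$. As a function of the threshold $\tau\ge0$, the quantity $\log\kappa$ has derivative $2\tau-h(\tau)+h(-\tau)\ge0$, as required.

Keep $(b,C)$ and $s$ from part (a). All implied constants below depend only on $\epsilon$. Let $c$ be a sufficiently large such constant, and put $\gamma=cs$. We will take $c_\epsilon=8c$, so the claim is trivial unless $\gamma\le1/4$. Assume this, and set
$$p=\frac{(1-2\gamma)s}{\kappa(\epsilon)},\qquad\mu=\frac b{1-p}.$$
Note that $p\le\gamma/c$. Any fixed quantity that is $O(p)$ is therefore at most $\gamma/2$ once $c$ is large.

*Step 1: thresholds.* The numbers $\epsilon_i'=(1-\mu_i)/2$ lie in $[\epsilon_i-p,\epsilon_i]\subseteq[\epsilon/2,1/2]$. Choose $\tau_i$ so that $\mathrm{sign}(g+\tau_i)$ has mean $\mu_i$. Let $a_{ik}$ be the coefficients of this function in the orthonormal Hermite basis, and write $a_i=a_{i1}$. Then
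$$\sum_{k\ge1}a_{ik}^2=1-\mu_i^2\le\sigma_i^2,\qquad a_i=2I(\epsilon_i').$$
On $[\epsilon/2,1/2]$ the function $I$ is Lipschitz and bounded away from zero. Therefore
$$\sigma_i^2/a_i^2=(1+O(p))\,\kappa(\epsilon_i)\le(1+O(p))\,\kappa(\epsilon).\tag{7}$$
If $g_i$ and $g_j$ are standard Gaussians with correlation $\rho$, the thresholded variables have covariance
$$F_{ij}(\rho)=\sum_{k\ge1}a_{ik}a_{jk}\rho^k.$$
By Slepian's inequality, $F_{ij}$ is nondecreasing.

*Step 2: exact cancellation.* We find a matrix $H$ with $F_{ij}(H_{ij})=-p\mu_i\mu_j$, with bounds independent of $n$. On symmetric matrices define the norm
$$\|R\|=\min\Big\{\max_iQ_{ii}\ :\ Q+R\succeq0,\ Q-R\succeq0\Big\}.$$
Any such $Q$ is positive semidefinite. Writing $2R=(Q+R)-(Q-R)$ shows that $|R_{ij}|\le\|R\|$. Also $\|vv^\top\|\le\max_iv_i^2$. The identity
$$2(Q\circ Q'\pm R\circ R')=(Q+R)\circ(Q'\pm R')+(Q-R)\circ(Q'\mp R')$$
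shows that $\|R\circ R'\|\le\|R\|\,\|R'\|$.

Let $\beta_i=\mu_i/a_i=O(1)$ and $B=p\beta\beta^\top$. For $k\ge2$, let $M_k=(-p)^{k-1}v_kv_k^\top$, where $(v_k)_i=a_{ik}\beta_i^{k-1}/a_i$. Then $\|M_k\|\le(c_1p)^{k-1}$ for a constant $c_1$ depending only on $\epsilon$. The map
$$T(R)=-\sum_{k\ge2}M_k\circ(J+R)^{\circ k}$$
is continuous on the ball $\|R\|\le1$. On this ball,
$$\|T(R)\|\le\sum_{k\ge2}(c_1p)^{k-1}2^k=O(p)\leq 1.$$
By Brouwer's theorem, $T$ has a fixed point $R$, and $\|R\|=O(p)$. Fix $Q$ with $Q\pm R\succeq0$ and all entries $O(p)$. Set $H=-B\circ(J+R)$. Then $|H_{ij}|=O(p)$, and
$$F_{ij}(H_{ij})=-p\mu_i\mu_j\Big(1+R_{ij}+\sum_{k\ge2}(M_k)_{ij}(1+R_{ij})^k\Big)=-p\mu_i\mu_j.$$

*Step 3: a valid correlation matrix.* Define
$$A_{ij}=\frac{p\,\Sigma_{ij}}{s(1-p)^2a_ia_j},\qquad N=A\circ(J+Q),\qquad K=N+H.$$
By (6), $A\succeq B$. Hence
$$K=(A-B)\circ(J+Q)+B\circ(Q-R)\succeq0.$$
By (7), $N_{ij}=\alpha_{ij}\Sigma_{ij}/(\sigma_i\sigma_j)$, where
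$$0\le\alpha_{ij}\le(1-2\gamma)(1+O(p))\le1-\gamma.$$
Also $|H_{ij}|\le\gamma/2$. Therefore $|K_{ij}|+|H_{ij}|\le1$ for all $i$ and $j$. In particular, there is a centered Gaussian vector $g$ with unit variances and correlations $K_{ij}$. Put $z_i'=\mathrm{sign}(g_i+\tau_i)$.

*Step 4: verification.* The vector $z'$ has mean $\mu$. For $i\ne j$,
$$\mathrm{Cov}(z_i',z_j')+p\mu_i\mu_j=F_{ij}(H_{ij}+N_{ij})-F_{ij}(H_{ij}).$$
By monotonicity, this difference is zero or has the sign of $\Sigma_{ij}$. Moreover,
$$|K_{ij}^k-H_{ij}^k|\le|N_{ij}|\,(|K_{ij}|+|H_{ij}|)^{k-1}\le|N_{ij}|.$$
By Cauchy–Schwarz, the difference has absolute value at most $\sigma_i\sigma_j|N_{ij}|\le|\Sigma_{ij}|$. Thus (3) holds, and $V\ge p/2=(1-4cU)\,U/\kappa(\epsilon)$. □

*Proof.* **(Theorem 2)** In this proof $b=1-2\epsilon$ is a scalar and $\sigma^2=1-b^2$. Both parts use a small parameter $\lambda>0$, and $o(1)$ refers to $\lambda\to0$.

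Let $W(m)=4I(\frac{1-m}2)^2$, with $W(\pm1)=0$. This function is continuous on $[-1,1]$ and at most 1, and $\kappa(\epsilon)=\sigma^2/W(b)$. We use three facts.

(F1) *If $h\in[-1,1]$ has mean $m$, and $g$ is a standard Gaussian on the same probability space, then $(\mathbb E\,hg)^2\le W(m)$.* This is trivial if $|m|=1$. Otherwise, choose $\tau$ with $\mathbb E\,\mathrm{sign}(g+\tau)=m$. Then $\mathbb E\,h(g+\tau)\le\mathbb E|g+\tau|=2\varphi(\tau)+\tau m$, so $\mathbb E\,hg\le2\varphi(\tau)$. The same holds with $-g$ in place of $g$.

(F2) *If a random $m\in[-1,1]$ has mean $b$ and $\mathrm{Var}(m)\le\lambda\,\mathbb EW(m)+3\lambda^2$, then $\mathrm{Var}(m)\le(1+o(1))\lambda W(b)$, uniformly over such $m$.* Indeed $\mathrm{Var}(m)=O(\lambda)$, so Chebyshev's inequality and continuity give $\mathbb EW(m)=W(b)+o(1)$.

(F3) *If $w\cdot z$ has mean $b$ and variance at most $v$ under every distribution in $\mathcal S(\mathcal K)$, then $V\le v/(2b^2)$.* This is (5) applied to the weights $w/b$.

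**Part (a).** Let $g,g'\in\mathbb R^d$ be standard Gaussian vectors whose coordinate pairs are independent and have correlation $-\lambda$. Take $d$ so large that the cosine of the angle between them is at most $-\lambda+\lambda^2/2$ with probability at least $1-\lambda^2$.

Partition the unit sphere into finitely many measurable cells of diameter at most $\lambda^2/4$, and choose a point $x_i$ in cell $i$. The labelers are the cells. Put $\lambda'=\lambda-\lambda^2$, and require $\Sigma_{ij}\le0$ whenever $x_i\cdot x_j\le-\lambda'$. With probability at least $1-\lambda^2$, the directions of $g$ and $g'$ fall in a constrained pair of cells.

The matrix $\Sigma_{ij}=\sigma^2(x_i\cdot x_j+\lambda')/(1+\lambda')$ satisfies the constraints, and $\Sigma\succeq\sigma^2\lambda'J/(1+\lambda')$. Hence
$$U\ge(1-o(1))\,\frac{\lambda\sigma^2}{2b^2}.$$

Now take any distribution in $\mathcal S(\mathcal K)$. Each value of $z$ defines a function $h_z(g)=z_i$, where $i$ is the cell containing $g/\|g\|$. Its Gaussian mean is $m=w\cdot z$, where $w_i$ is the measure of cell $i$. By (F1), its Hermite weight at degree one is at most $W(m)$. Degree $k$ contributes to $\mathbb E_{g,g'}h_z(g)h_z(g')$ with the factor $(-\lambda)^k$, so
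$$\mathbb E_{g,g'}\,h_z(g)h_z(g')\ge m^2-\lambda W(m)-\lambda^3.$$
Averaged over $z$, the left side is at most $b^2+\lambda^2$, and $\mathbb Em=b$. Facts (F2) and (F3) give
$$V\le(1+o(1))\,\frac{\lambda W(b)}{2b^2}.$$
Thus $U/V\ge\kappa(\epsilon)-o(1)$. By Theorem 1(a), $U\le3V/\epsilon=O(\lambda)$. A small enough $\lambda$ proves the claim.

**Part (b).** We use the Unique Games Theorem (OpenAI, 2026) in its translation form, which is equivalent to the general form by Khot et al. (2007):

> For every $\zeta>0$ there is a finite abelian group $\Gamma$ for which the following problem is NP-hard. The input is a probability distribution over equations $a_v=a_u+c$ in $\Gamma$, where $u$ and $v$ come from two disjoint sets of variables. One must distinguish systems in which some assignment satisfies weight at least $1-\zeta$ from systems in which none satisfies weight more than $\zeta$.

Replacing $\Gamma$ by $\Gamma\times\mathbb Z_t$, and each $c$ by $(c,0)$, does not change the optimum. So we may take $q=|\Gamma|$ as large as we like.

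Choose a small rational $p$, and set $\mu=b/(1-p)$ and $\lambda=p\mu^2/(1-\mu^2)$. We then choose a small $\eta$, a small $\zeta$, and a large $q$, in this order.

*The instance.* The labelers are the pairs $(v,x)$ with $x\in\{\pm1\}^\Gamma$. Write $x^c$ for the shifted string defined by $(x^c)_{a+c}=x_a$. Draw a pair $(i,j)$ of labelers as follows.

1. Draw $u$ from its marginal distribution, and then two independent equations $(u,v,c)$ and $(u,v',c')$ given $u$.
2. Draw strings $x,x'$ with independent coordinate pairs $(x_a,x'_a)$, each having means $\mu$ and correlation $-\lambda$. For small $p$ this law exists and has full support. It satisfies $\mathbb Ex_ax_a'=(1-p)\mu^2$.
3. Set $i=(v,x^c)$ and $j=(v',(x')^{c'})$.

Let $\mathcal K$ require that all error rates equal $\epsilon$ and that $\mathbb E_{i,j}(\Sigma_{ij})_+\le\lambda^2$. We have $\mathbb P(i=j)\to0$ as $q\to\infty$. So for large $q$ the uncorrelated profile is allowed, and $\mathcal K$ is a dependence bound. The construction takes polynomial time.

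*Completeness.* Suppose that an assignment $(a_u),(a_v)$ satisfies weight $1-\zeta$. Draw $T\in\Gamma$ uniformly, and give labeler $(v,x)$ the value $x_{a_v+T}$. The mean of this value is the coordinate average $\bar x$. Using independent coins, flip values in one direction so that the mean becomes $\mu$. The value of $(v,x)$ is flipped with probability $|\bar x-\mu|/2$. Call the resulting vector $z'$, and take its $p$-mixture. All error rates are then $\epsilon$.

Suppose that $i\ne j$ and that both sampled equations are satisfied. Before the flips, the values of $i$ and $j$ are $x_{a_u+T}$ and $x'_{a_u+T}$. Therefore
$$\Sigma_{ij}\le\Big|\frac1q\sum_ax_ax_a'-(1-p)\mu^2\Big|+|\bar x-\mu|+|\bar x'-\mu|.$$
Each of the three terms has expectation at most $q^{-1/2}$. Hence
$$\mathbb E_{i,j}(\Sigma_{ij})_+\le2\zeta+\mathbb P(i=j)+3q^{-1/2}\le\lambda^2.$$
The mixture lies in $\mathcal S(\mathcal K)$, and so
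$$V\ge\frac p2=(1-o(1))\,\frac{\lambda\sigma^2}{2b^2}.\tag{8}$$

*Soundness.* For a fixed $z$, write $z_v(x)=z_{(v,x)}$, and let $h_u(x)=\mathbb E[z_v(x^c)\mid u]$, the average over the equations containing $u$. Expand these functions in the orthonormal product basis generated by $\chi_a=(x_a-\mu)/\sqrt{1-\mu^2}$. Let $m_u$ be the mean of $h_u$, and let $\nu_u^2=\sum_a\hat h_u(a)^2$ be its weight at degree one. Then
$$\mathbb E_{i,j}\,z_iz_j=\mathbb E_u\sum_{Z\subseteq\Gamma}(-\lambda)^{|Z|}\hat h_u(Z)^2\ge\mathbb E_u\big[m_u^2-\lambda\nu_u^2\big]-\lambda^3.$$

Now draw $z$ from any distribution in $\mathcal S(\mathcal K)$. The left side has average at most $b^2+\lambda^2$. Each $m_u$ is a fixed convex combination of the coordinates of $z$, so it has mean $b$. Taking moments over both $z$ and $u$, we obtain
$$\mathrm{Var}(m_u)\le\lambda\,\mathbb E\nu_u^2+2\lambda^2.\tag{9}$$
The average $\mathbb E_um_u$ is a fixed linear function $w\cdot z$. It has mean $b$ and variance at most $\mathrm{Var}(m_u)$. Since $\nu_u\le1$, fact (F3) and Theorem 1(a) show that $U=O(\lambda)\le U_0$ on every instance produced.

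Suppose now that no assignment satisfies weight more than $\zeta$, and fix $z$. Call $u$ *bad* if $|\hat h_u(a)|\ge\eta$ for some $a$, and assign such an $a$ to $u$. We have $\hat h_u(a)=\mathbb E[\hat z_v(a+c)\mid u]$. So $|\hat z_v(a+c)|\ge\eta/2$ for at least an $\eta/2$ fraction of the equations at a bad $u$.

Each $z_v$ has at most $4/\eta^2$ degree-one coefficients of this size. Assign to $v$ the index of a random one, if there is any. The expected satisfied weight is at least $\mathbb P(u\text{ is bad})\,\eta^3/8$. Hence $\mathbb P(u\text{ is bad})\le8\zeta/\eta^3$.

Let $u$ be a variable that is not bad, and suppose that $\nu_u\ge\sqrt\eta$. Then $Y=\sum_a\hat h_u(a)\chi_a/\nu_u$ has variance 1 and coefficients at most $\sqrt\eta$ in absolute value. We apply the mean central limit theorem (Esseen, 1958). It states that a sum of independent centered variables with total variance 1 can be coupled with a standard Gaussian $g$ so that their expected distance is at most a constant times the sum of the third absolute moments. Here this gives $\mathbb E|Y-g|=O_\epsilon(\sqrt\eta)$. By (F1),
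$$\nu_u=\mathbb E\,h_uY\le\sqrt{W(m_u)}+O_\epsilon(\sqrt\eta).$$
The same bound on $\nu_u$ is trivial when $\nu_u<\sqrt\eta$. For small enough $\eta$ and $\zeta$, we get
$$\mathbb E\nu_u^2\le\mathbb EW(m_u)+O_\epsilon(\sqrt\eta)+8\zeta/\eta^3\le\mathbb EW(m_u)+\lambda.$$
Together with (9), (F2) and (F3), this gives
$$V\le(1+o(1))\,\frac{\lambda W(b)}{2b^2}.\tag{10}$$
The ratio of the bounds (8) and (10) tends to $\kappa(\epsilon)$, so it exceeds $\kappa'$ for small $p$. □

*Proof.* **(Theorem 3)**

**Part (a).** For a feasible $\beta$, the agreeing pairs always have total weight at least 1. Given the votes and the label, the associated rule therefore errs with probability at most the total weight of the pairs in which both labelers are wrong. Its error is at most $\sum_{i\le j}\beta_{ij}t_{ij}$. Thus $V\le\Lambda$.

By linear programming duality, there are weights $\omega_\xi\ge0$ with
$$\sum_\xi\omega_\xi=\Lambda,\qquad\sum_{\xi:\ \xi_i=\xi_j}\omega_\xi\le t_{ij}\quad\text{for all }i\le j.$$
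Taking $i=j$ gives $\Lambda\le\epsilon_i$.

With probability $\omega_\xi$, let $z=\pm\xi$ with a uniform sign. With the remaining probability $1-\Lambda$, let the labelers err independently, with rates $(\epsilon_i-\Lambda/2)/(1-\Lambda)\in[0,\epsilon_i]$. Draw $y$ uniformly and independently, and set $\vec\ell=yz$.

Labeler $i$ has error rate $\epsilon_i$. Distinct labelers $i$ and $j$ err together with probability at most $t_{ij}/2+\epsilon_i\epsilon_j\le t_{ij}$. On an event of probability $\Lambda$ the votes are independent of $y$. Hence $V\ge\Lambda/2$.

**Part (b).** Up to the constant $\sum_i\beta_{ii}$, minimizing the left side of the constraint in (4) over $\xi$ is the Min UnCut problem. Agarwal et al. (2005) give a randomized polynomial-time algorithm that finds a $\xi$ within a factor $\alpha=O(\sqrt{\log n})$ of the minimum.

Given $\beta$, run this algorithm. If the $\xi$ it returns has value below 1, we have found a violated constraint. Otherwise we accept $\beta$, and in that case $\alpha\beta$ is feasible. This oracle never rejects a feasible point. The ellipsoid method with binary search on the cost therefore finds an accepted $\beta$ of cost at most $2\Lambda$, as in Carr and Vempala (2002). The rule for $\alpha\beta$ has error at most $2\alpha\Lambda\le4\alpha V$.

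**Part (c).** All lengths are positive, so a shortest odd closed walk is a cycle. It can be found by computing all shortest paths in the bipartite double cover, in time $O(n^3)$. If more than half of the labelers on an odd cycle are wrong, then both endpoints of some edge of the cycle are wrong. By the union bound, the majority vote has error at most $\Lambda_{\rm odd}$.

It remains to construct a random $\xi\in\{\pm1\}^n$ such that
$$\mathbb P(\xi_i=\xi_j)\le16\ln(2n)\,t_{ij}/\Lambda_{\rm odd}\quad\text{for all }i\le j.\tag{11}$$
Averaging the constraints of (4) over this $\xi$ then gives $\Lambda_{\rm odd}\le16\ln(2n)\Lambda\le32\ln(2n)V$.

Let $L_+(k,i)$ and $L_-(k,i)$ be the shortest lengths of walks from $k$ to $i$ with an even and an odd number of edges, respectively. Then $L_+(i,i)=0$ and $L_+(k,i)+L_-(k,i)\ge\Lambda_{\rm odd}$. Let $X_1,\dots,X_n$ be independent exponential variables with rate $r=4\ln(2n)/\Lambda_{\rm odd}$. Define
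$$A_\pm(i)=\min_k\big(L_\pm(k,i)-X_k\big),\qquad h_i=A_-(i)-A_+(i),\qquad\xi_i=\mathrm{sign}(h_i),$$
with $\mathrm{sign}(0)=1$. Appending the edge $ij$ to a walk changes its parity, so $|A_\pm(i)-A_\mp(j)|\le t_{ij}$. Hence $|h_i+h_j|\le2t_{ij}$, and $\xi_i=\xi_j$ implies $|h_i|\le2t_{ij}$.

Let $\mathcal E$ be the event that $X_k<\Lambda_{\rm odd}/4$ for all $k$. It has probability at least $1/2$. We claim that $\xi$ conditioned on $\mathcal E$ satisfies (11). This is trivial if $t_{ij}>\Lambda_{\rm odd}/4$, which includes the case $i=j$. So assume $t_{ij}\le\Lambda_{\rm odd}/4$.

Put $Y_k=\min\{L_+(k,i),L_-(k,i)\}-X_k$. Then
$$\min\{A_+(i),A_-(i)\}=\min_kY_k\le Y_i\le0.$$
Suppose that $\mathcal E$ holds and $|h_i|\le2t_{ij}$. If a single $k$ attained both $A_+(i)$ and $A_-(i)$, then both $L_+(k,i)$ and $L_-(k,i)$ would be at least $\Lambda_{\rm odd}/2-t_{ij}\ge\Lambda_{\rm odd}/4>X_k$. This contradicts the last display. So the two minima are attained at different indices, and the two smallest of the $Y_k$ are within $2t_{ij}$ of each other.

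We bound the probability of this last event without conditioning on $\mathcal E$. Condition on the index of the smallest $Y_k$ and on all the other exponential variables. By memorylessness, the gap between the two smallest values stochastically dominates an exponential variable of rate $r$. The event therefore has probability at most $2rt_{ij}$. Dividing by $\mathbb P(\mathcal E)\ge1/2$ gives (11). □

*Proof.* **(Proposition 3)** Write $b=1-2\epsilon$, $\sigma^2=1-b^2$, and $\Sigma=\sigma^2\rho$. Then $\Phi\sigma^2/b^2$ is the least $t$ such that $t\rho-J\succeq0$ for some symmetric $\rho$ with unit diagonal that vanishes on distinct nonadjacent pairs. Such a $\rho$ is automatically positive semidefinite.

Put $M=J-t(\rho-\mathrm{Id})$. The condition becomes $M\preceq t\,\mathrm{Id}$, and $M$ ranges over the symmetric matrices that equal 1 on the diagonal and on nonadjacent pairs. The least possible largest eigenvalue of such a matrix is $\vartheta(G)$ (Lovász, 1979, Theorem 3). This proves the formula for $\Phi$. The estimate for $V$ follows from Theorem 1(a) and $\vartheta(G)\ge1$. □
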